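# CALMNESS FROM THE UNIFORM STRONG ABADIE CQ AND THE SHAPIRO PROPERTY: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao, and Zheng proved that if a closed multifunction between Banach spaces has the Shapiro property at a point of its graph, then its calmness modulus there is at most the reciprocal of the modulus of the strong Abadie constraint qualification (ACQ). Their proof rests on the Ekeland variational principle and an approximate projection theorem. This note derives the same inequality, and its version for Clarke tangent cones, from the definitions, the triangle inequality, and the convergence of one Cauchy sequence. We also give a single proof of their two converse results, which assume, respectively, that the solution set has the weak Shapiro property around the point and that it lies in a finite-dimensional space.

**Key words.** calmness, strong Abadie CQ, Shapiro property, tangent cone

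**AMS subject classifications.** 90C31, 49J52, 49J53

## 1. Introduction.

Throughout, $M:Y\rightrightarrows X$ is a multifunction with closed graph between real Banach spaces, and $(\bar y,\bar x)\in\operatorname{gph}(M)$. One calls $M$ *calm* at $(\bar y,\bar x)$ when, for some $\tau,\delta>0$,

$$d(x,M(\bar y))\le\tau\|y-\bar y\|\quad\text{whenever } y\in B(\bar y,\delta),\ x\in M(y)\cap B(\bar x,\delta).\tag{1.1}$$

For the relation of calmness to metric subregularity and error bounds, and for criteria using slopes and subdifferentials, see [8].

The strong ACQ is a condition on tangent cones at points of the solution set $M(\bar y)$. Wei, Yao, and Zheng [13] used it to characterize calmness of closed convex multifunctions. Shen, Yao, and Zheng [11] showed that the characterization fails for general closed multifunctions, and that its sufficiency part survives when convexity is relaxed to the Shapiro property. Their main theorem reads as follows; the terms are defined in sections 2 and 3.

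THEOREM 1.1 ([11, Theorem 4.2]). *Assume that $M$ has the Shapiro property at $(\bar y,\bar x)$ and satisfies the strong ACQ, with one constant $\eta>0$, at all points of $M(\bar y)$ near $\bar x$. Then for every $\tau>1/\eta$ there is $\delta>0$ for which (1.1) holds.*

The proof in [11] has two stages. First, the Ekeland variational principle [5] gives an approximate projection theorem [11, Theorem 4.1]: for a nonempty closed set $S\subset X$, a point $x\notin S$, and $\gamma\in(0,1)$, some $u\in S$ satisfies

$$\gamma\|x-u\|\le\min\{d(x,S),\ d(x-u,T(S,u))\}.\tag{1.2}$$

Second, a chain of estimates at $u$ produces a calmness constant depending on $\gamma$ and on the Shapiro tolerance, and two passages to the limit remove these parameters. The later error bound theorem of Wei, Théra, and Yao [12, Theorem 4.1(ii)] also goes through (1.2).

We start instead from a pair $(y,x)$ violating (1.1). For such a pair, $\|y-\bar y\|$ is dominated by a fixed multiple of $\|x-u\|$ for *every* $u\in M(\bar y)$. All errors are then multiples of the one length $\|x-u\|$, and no nearly nearest point has to be found. The hypotheses say that from each nearby $u$ one can step toward $x$ within $M(\bar y)$, and taking steps of at least half the greatest possible length gives a contradiction. The tolerance is fixed at the outset, and no auxiliary theorem is invoked.

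The ingredients have precedents. The Shapiro property and the strong ACQ are combined in Step 1 below as they are in [11]. The damped step of Step 2 is the idea behind Altman's contractor directions [1]. The selection in Step 3 is the one Ivanov and Zlateva use for their Long Orbit or Empty Value principle (see [7, Theorem 16]), and it is closely related to the theorems of Ekeland [5] and Caristi [4]. Descent conditions are also standard for error bounds (cf. [6, 8]), where they are imposed outside the solution set. The contribution of this note is the short route to Theorem 1.1, not a new statement or a new iteration principle.

Sections 2 and 3 collect the definitions. Section 4 proves the theorem and its converse. Section 5 shows that the theorem contains the Bishop–Phelps theorem on support points, which explains why a completeness argument remains in the proof.

## 2. Preliminaries.

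We write $B(x,\delta)$ for an open ball and $B_X$ for the closed unit ball, and we give $Y\times X$ the norm $\|y\|+\|x\|$.

Let $S$ be a closed set and $u\in S$. A vector $h$ belongs to the *Bouligand tangent cone* $T(S,u)$ when $u+t_nh_n\in S$ for some $t_n\to0^+$ and $h_n\to h$. It belongs to the *Clarke tangent cone* $T_C(S,u)$ when, for all $u_n\to u$ in $S$ and all $t_n\downarrow0$, one can find $h_n\to h$ with $u_n+t_nh_n\in S$. Both sets are cones, and $T_C(S,u)\subset T(S,u)$.

For $u\in M(\bar y)$, let $DM(\bar y,u)$ and $D_CM(\bar y,u)$ be the multifunctions whose graphs are $T(\operatorname{gph}(M),(\bar y,u))$ and $T_C(\operatorname{gph}(M),(\bar y,u))$. Following [11, 13], the *strong ACQ* at $u$ with constant $\eta>0$ is the inclusion

$$DM(\bar y,u)(\eta B_Y)\subset T(M(\bar y),u)+B_X.\tag{2.1}$$

The *strong C-ACQ* is the same inclusion with $D_CM$ on the left. Both persist when $\eta$ is decreased.

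## 3. Shapiro property.

The next notion goes back to [9, 10] and received its name in [2]. The two variants are taken from [11].

DEFINITION 3.1. *A closed subset $G$ of a Banach space has the Shapiro property at $a\in G$ if each $\varepsilon>0$ admits a $\delta>0$ with*

$$d(z-u,T(G,u))\le\varepsilon\|z-u\|\quad\forall z,u\in G\cap B(a,\delta).\tag{3.1}$$

*Writing $T_C$ for $T$ in (3.1) defines the C-Shapiro property. Requiring (3.1) only for $u=a$ defines the weak Shapiro property. A multifunction has one of these properties when its graph does.*

A closed convex set has the Shapiro property at each of its points, because $G-u\subset T(G,u)$.

In finite dimensions every closed set has the weak Shapiro property at each of its points. Otherwise there would be $z_n\to a$ in $G\setminus\{a\}$ such that the unit vectors $(z_n-a)/\|z_n-a\|$ stay a fixed positive distance from $T(G,a)$. But these vectors have a cluster point, and it lies in $T(G,a)$.

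## 4. Main results.

As in [11], let $\tau(M;\bar y,\bar x)$ be the infimum of those $\tau>0$ for which (1.1) holds with some $\delta>0$. Let $\eta(M;\bar y,\bar x)$ be the supremum of those $\eta>0$ for which (2.1) holds at all $u\in M(\bar y)$ in some neighborhood of $\bar x$. Define $\eta_C(M;\bar y,\bar x)$ likewise from the strong C-ACQ. The conventions are $\inf\emptyset=1/0=+\infty$ and $\sup\emptyset=1/(+\infty)=0$. In this notation Theorem 1.1 takes the following form.

THEOREM 4.1. *If $M$ has the Shapiro property at $(\bar y,\bar x)$, then*

$$\tau(M;\bar y,\bar x)\le\frac1{\eta(M;\bar y,\bar x)}.$$

*Proof.* Translate so that $\bar y=0$, and put $S:=M(0)$ and $K(u):=T(\operatorname{gph}(M),(0,u))$. We may assume that $\eta(M;0,\bar x)>0$. Fix $0<\alpha<\eta<\eta(M;0,\bar x)$. It is enough to prove (1.1) with $\tau=1/\alpha$.

Define $\varepsilon>0$ by $\alpha+\varepsilon=(1-3\varepsilon)\eta$. Choose $\delta>0$ so that every $u\in S\cap B(\bar x,2\delta)$ satisfies (2.1) and

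$$d\big((y,x-u),K(u)\big)\le\frac{\varepsilon}{1+\alpha}\big(\|y\|+\|x-u\|\big)\tag{4.1}$$

for all $y\in B(0,\delta)$ and $x\in M(y)\cap B(\bar x,\delta)$. Suppose that one such pair $(y,x)$ has $\|y\|<\alpha\,d(x,S)$, and keep it fixed. The set

$$A:=\{u\in S:\ \|x-u\|\le\|x-\bar x\|\}$$

is closed, contains $\bar x$, and lies in $B(\bar x,2\delta)$.

*Step 1: a tangent direction toward $x$.* Let $u\in A$ and $\rho:=\|x-u\|$, so that $\|y\|<\alpha\rho$. By (4.1), some $(v,h)\in K(u)$ satisfies

$$\|y-v\|+\|x-u-h\|<\varepsilon\rho.$$

Then $\|v\|<(\alpha+\varepsilon)\rho=\eta(1-3\varepsilon)\rho$. Scaling (2.1) by the positive number $(1-3\varepsilon)\rho$ gives $d(h,T(S,u))\le(1-3\varepsilon)\rho$. Therefore

$$d(x-u,T(S,u))<(1-2\varepsilon)\|x-u\|.\tag{4.2}$$

*Step 2: a step within $S$.* By (4.2) and the definition of $T(S,u)$, there are $t\in(0,1)$ and $k\in X$ with $w:=u+tk\in S$ and $\|x-u-k\|<(1-2\varepsilon)\rho$. In particular $\|k\|<2\rho$, and so

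$$\|x-w\|\le(1-t)\rho+t\|x-u-k\|<\rho-2\varepsilon t\rho<\rho-\varepsilon\|w-u\|.$$

Hence, for every $u\in A$,

$$P(u):=\{w\in S:\ \varepsilon\|w-u\|<\|x-u\|-\|x-w\|\}$$

is a nonempty subset of the bounded set $A$.

*Step 3: the contradiction.* Starting from $u_0:=\bar x$, choose $u_{n+1}\in P(u_n)$ with

$$\|u_{n+1}-u_n\|\ge\tfrac12\sup_{w\in P(u_n)}\|w-u_n\|.\tag{4.3}$$

Telescoping gives $\varepsilon\sum_n\|u_{n+1}-u_n\|\le\|x-\bar x\|$, so $u_n$ converges to some $u\in A$. Take $w\in P(u)$. The inequality defining $P$ is strict, so $w\in P(u_n)$ for all large $n$. Then (4.3) gives $\|w-u_n\|\le2\|u_{n+1}-u_n\|\to0$, that is, $w=u$. This is impossible, since $u\notin P(u)$. ∎

*Remark.* Steps 2 and 3 use nothing about $M$. They show that, for any closed $S\subset X$, $\bar x\in S$, $x\notin S$, and $\varepsilon\in(0,\frac12)$, inequality (4.2) fails somewhere on $A$. Taking $1-2\varepsilon=\gamma$ and $\bar x\in S$ with $\gamma\|x-\bar x\|\le d(x,S)$ yields (1.2). Thus the argument above does the work of both stages of the proof in [11].

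THEOREM 4.1′ ([11, Theorem 4.2′]). *If $M$ has the C-Shapiro property at $(\bar y,\bar x)$, then $\tau(M;\bar y,\bar x)\le1/\eta_C(M;\bar y,\bar x)$.*

*Proof.* Apart from (2.1) and (4.1), the only fact used about $K(u)$ was that it is a cone. The same proof therefore applies with $K(u):=T_C(\operatorname{gph}(M),(0,u))$, the strong C-ACQ, and $\eta_C$. ∎

For completeness we add the converse. The argument merges those of [11, Theorem 4.4 and Proposition 4.5].

THEOREM 4.2. *Assume that $M(\bar y)$ has the weak Shapiro property at all of its points near $\bar x$, as is automatic when $X$ is finite dimensional. Then*

$$\tau(M;\bar y,\bar x)\ge\frac1{\eta(M;\bar y,\bar x)}.$$

*Proof.* Again let $\bar y=0$ and $S:=M(0)$. We may assume that $M$ is calm at $(0,\bar x)$. Take any $\tau,\delta>0$ satisfying (1.1), and shrink $\delta$ so that the weak Shapiro property holds throughout $S\cap B(\bar x,\delta)$.

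Let $u\in S\cap B(\bar x,\delta)$ and $h\in DM(0,u)(v)$. There are $t_n\to0^+$ and $(v_n,h_n)\to(v,h)$ with $u+t_nh_n\in M(t_nv_n)$. For large $n$, (1.1) provides $k_n\in X$ with

$$u+t_nk_n\in S\quad\text{and}\quad\|h_n-k_n\|\le\tau\|v_n\|+\tfrac1n.$$

The sequence $(k_n)$ is bounded and $T(S,u)$ is a cone, so the weak Shapiro property at $u$ gives $d(k_n,T(S,u))\to0$. Consequently $d(h,T(S,u))\le\tau\|v\|$.

If $\|v\|\le\eta<1/\tau$, this distance is less than $1$, and so $h\in T(S,u)+B_X$. Thus (2.1) holds on $S\cap B(\bar x,\delta)$ for every $\eta\in(0,1/\tau)$, which gives $\eta(M;0,\bar x)\ge1/\tau$. ∎

Theorems 4.1 and 4.2 together give the exact formula, which includes [11, Corollary 4.6].

COROLLARY 4.3. *Let $M$ have the Shapiro property at $(\bar y,\bar x)$. If $X$ is finite dimensional, or more generally if $M(\bar y)$ has the weak Shapiro property at all of its points near $\bar x$, then $\tau(M;\bar y,\bar x)=1/\eta(M;\bar y,\bar x)$.*

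## 5. Application to support points of a closed convex set.

Completeness entered the proof of Theorem 4.1 only in Step 3. Some argument of this kind is to be expected in any proof, because the convex case of the theorem already yields a classical result of Bishop and Phelps [3]. A *support point* of a set $C$ is a point of $C$ at which a nonzero continuous linear functional attains its supremum over $C$.

COROLLARY 5.1 ([3]). *The support points of a nonempty closed convex subset $C$ of a real Banach space $X$ are dense in the boundary of $C$.*

*Proof.* Let $\bar x$ be a boundary point of $C$, and put $M(y):=\{x\in X: d(x,C)\le y\}$ for $y\in\mathbb R$. The graph of $M$ is closed and convex, and $M(0)=C$. The pairs $(d(x,C),x)$ with $x\notin C$ near $\bar x$ show that $\tau(M;0,\bar x)\ge1$. Theorem 4.1 then gives $\eta(M;0,\bar x)\le1$.

If $T(C,u)=X$, then (2.1) holds at $u$ for every $\eta$. Hence there are points $u\in C$ arbitrarily near $\bar x$ with $T(C,u)\ne X$. For such a point, the separation theorem gives a nonzero $x^*\in X^*$ that is nonpositive on the closed convex cone $T(C,u)$. Since $C-u\subset T(C,u)$, the point $u$ is a support point. ∎
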